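# Exploration for Free Riders: How Much Regret Do Private Preferences Cost in Cooperative Multi-agent Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative Gaussian bandits in which each mean reward is the sum of an unknown arm-specific term and a privately known agent-specific term. A regret-optimal algorithm assigns the exploration of each arm to the agent who dislikes it least, so a selfish agent has reason to feign dislike. We determine what it costs to remove this incentive without payments. Pulls are hidden, any report may be false, the horizon $T$ is known, and messages pass through a committed mediator. We require that no unilateral deviation with subpolynomial regret on all mean vectors saves more than $o(\log T)$ regret.

With $M\ge2$ agents and at least two arms, the cost depends on what is shared. If observations are broadcast, no protocol stays within a constant factor of the cooperative lower bound. If each agent need only receive, in time, enough genuine observations to justify her own choice, the best possible factor is exactly
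$$\frac{5M}{4M+1}.$$
If agents may be given advice without the underlying observations, the factor can be arbitrarily close to $1$. When each agent has a unique optimal arm, both of our algorithms incur only bounded regret on arms that are optimal for some agent.

## 1 INTRODUCTION

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ time slots and is judged by her regret against the best arm. With unit-variance Gaussian rewards, she needs about $2\log T/\Delta^2$ observations to rule out an arm whose gap is $\Delta$ [Lai and Robbins, 1985]. Several agents facing the same arms can divide this work.

Wang et al. [2023] introduced multi-agent bandits with heterogeneous rewards (`MA2B-HR`). Agent $i$'s mean reward from arm $k$ is $\mu(k)+\nu_i(k)$, where nobody knows $\mu$ and only agent $i$ knows $\nu_i$. An arm that is optimal for some agent is *free*, because that agent explores it at no cost. Every other arm contributes $2\log T/\bar\Delta(k)$ to their regret lower bound, where $\bar\Delta(k)$ is its smallest gap over the agents. Their algorithm `FreeExp` broadcasts all observations. They prove that it is within a factor $4$ of the bound and pays $O(1)$ for free arms.

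To meet the lower bound, an agent with the smallest gap on an arm must do essentially all the exploration of that arm. But her gap is private. She can act as if it were larger, let others explore, and secretly collect the observations she still lacks. She can also invent the observations she reports.

This paper asks how closely the lower bound can be approached when agents use these options whenever they pay. Table 1 shows the difficulty and its remedy.

**Table 1:** Two agents both prefer arm 1 to arm 2. Entries are pulls of arm 2 in units of $\log T$. An agent with gap $2$ needs $1/2$ unit of observations, and an agent with gap $1$ needs $2$ units. In the last column, agent 1 receives the $1/2$ unit owed to her claimed gap and adds $3/2$ in secret. This pays under the first allocation but not under the second.

| Allocation | Gaps $(2,2)$ | Gaps $(1,2)$ | Agent 1's pulls if her gap is $1$ and she claims $2$ |
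|---|---|---|---|
| Regret-optimal | $1/4,\ 1/4$ | $2,\ 0$ | $1/4+3/2=7/4$ |
| `RationExp` (this work) | $5/18,\ 5/18$ | $16/9,\ 2/9$ | $5/18+3/2=16/9$ |

### 1.1 CONTRIBUTIONS

We call a protocol *incentive compatible* if no agent can lower the $\log T$ coefficient of her regret by a unilateral deviation that keeps her regret subpolynomial for every $\mu$. The *price* of a protocol is the worst ratio of its asymptotic regret to the cooperative lower bound. Section 2 gives the formal definitions. All results hold for every $M,K\ge2$.

**Lower bounds:** No incentive compatible broadcast protocol has finite price (Theorem 4.1). We then allow any protocol that supplies each agent with the observations needed for her own decision. Every incentive compatible protocol of this kind has price at least $5M/(4M+1)$ (Theorem 4.2).

**Algorithm design:** `RationExp` uses a mediator to ration observations by an explicit cost-sharing rule. It deters forgery by rare audits. In an audit the mediator may return simulated data. This happens to an honest agent with probability $O(1/T)$, but to a shirking agent often enough to give her polynomial regret on another instance.

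**Regret analysis:** `RationExp` is incentive compatible against misreporting, disobedience and forgery, and its price is exactly $5M/(4M+1)$ (Theorem 4.3). A variant that gives only advice has price arbitrarily close to $1$ (Theorem 4.4). Both retain $O(1)$ regret on free arms when optimal arms are unique.

### 1.2 TECHNICAL COMPARISON TO THE PRIOR WORK

For obedient agents the leading constant is understood. Baek and Farias [2021] attain it in grouped bandits, and point out that doing so burdens the most disadvantaged group. Hao et al. [2020] attain the optimal constant in linear contextual bandits with observed contexts. Neither work allows agents to hide their preferences.

Free riding on public observations is well known [Bolton and Harris, 1999], and Jung et al. [2020] show that a free rider can have constant regret. Theorem 4.1 is in this spirit. It covers every broadcast protocol of finite price, including those that try to detect and exclude free riders.

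The closest bandit work is that of Barnea et al. [2026]. They sustain collaboration as an exact Nash equilibrium among Bayesian agents with *identical* preferences and *verifiable* actions and rewards. Our equilibrium notion is asymptotic, so the results are not nested. In exchange, we allow private preferences and unverifiable data, use no prior, and obtain matching constants.

For mean estimation, Chen et al. [2023] deter fabrication by corrupting the data returned to an agent according to how far her submission is from the others'. Clinton et al. [2025] extend this to unequal but *public* sampling costs, with a worst-case loss of $\Theta(\sqrt M)$. Our audit adapts their idea to the large-deviation scale that governs regret. In our model, a single private gap determines both what an observation costs an agent and how many she needs.

We borrow three further ideas:

- Audits as a substitute for money appear in Dai et al. [2025].
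- Giving recommendations in place of data goes back to Kremer et al. [2014].
- Dividing nested demands is the airport problem [Littlechild and Owen, 1973]. The term $w_i$ in our rule (3) is its constrained equal benefits rule [Thomson, 2007].

To our knowledge, the corrected rule (3), its optimality, and the constant $5M/(4M+1)$ are new.

## 2 MODEL AND NOTATIONS

### 2.1 MA2B-HR WITH SELFISH AGENTS

There are $M\ge2$ agents and $K\ge2$ arms. An *instance* consists of means $\mu\in\mathbb R^K$ and *offsets* $\nu_1,\dots,\nu_M\in\mathbb R^K$. In each of $T$ slots, each agent $i$ pulls one arm $k$ and receives an independent $\mathcal N(\mu(k)+\nu_i(k),1)$ reward. Subtracting $\nu_i(k)$ gives an *observation*, with law $\mathcal N(\mu(k),1)$. This is the model of Wang et al. [2023], with the variance normalized and no prior bound on $\mu$.

An agent's offsets, pulls and rewards are visible only to her. Between slots she may exchange arbitrary private messages with a *mediator*, who pulls no arms and initially knows nothing about the instance. Messages between agents are relayed by the mediator. There are no payments.

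For each $T$, a *protocol* fixes a randomized rule for the mediator and prescribes a strategy to each agent as a function of her offsets. Agents who follow it are *honest*. A deviating strategy may pull and report anything, and may depend on $T$.

### 2.2 PERFORMANCE METRICS

Write $L=\log T$. Asymptotic notation refers to $T\to\infty$ with the instance fixed. Define the gaps
$$\Delta_i(k)=\max_a\{\mu(a)+\nu_i(a)\}-\mu(k)-\nu_i(k),\qquad \bar\Delta(k)=\min_i\Delta_i(k).$$
Agent $i$'s regret $R_T^{(i)}$ is the expected sum of the gaps of her pulls, and $R_T=\sum_iR_T^{(i)}$. An instance is *regular* if every agent has a unique optimal arm. The set of free arms is $\mathcal K^{\rm fr}=\{k:\bar\Delta(k)=0\}$.

Fix all offsets. A strategy of agent $i$ is *consistent* if, with the others honest, her regret is at most $T^{o(1)}$ for every $\mu$. A protocol is consistent if its prescribed strategies are consistent for all offsets. The cooperative lower bound [Wang et al., 2023, Theorem 4.1], which also follows from Lemma A.2 below, says that every consistent protocol satisfies
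$$\liminf_{T\to\infty}\frac{R_T}{L}\ge C^*:=\sum_{k\notin\mathcal K^{\rm fr}}\frac{2}{\bar\Delta(k)}.\tag{1}$$

**Definition 2.1** (Price). The price of a protocol is the least $\rho$ such that $\limsup R_T/L\le\rho\,C^*$ on every regular instance. It is infinite if there is no such $\rho$.

**Definition 2.2** (Incentive compatibility). A consistent protocol is incentive compatible (IC) if, on every regular instance, for every agent $i$ and every consistent strategy $s$ of hers,
$$R_T^{(i)}(s)\ge R_T^{(i)}(\text{honest})-o(L),$$
where the other agents are honest.

Deviations may be tailored to the instance. Consistency plays its usual role of excluding strategies that simply guess the best arm.

### 2.3 NOTATIONS RELATED TO SHARING

When $\Delta_i(k)>0$, agent $i$'s *demand* for arm $k$ is
$$n_i(k)=2/\Delta_i(k)^2.\tag{2}$$
This is the number of observations, in units of $L$, that she needs to rule the arm out.

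**Definition 2.3** (Observation sharing and broadcast). A protocol is *observation-sharing* if each agent $i$ can keep, for each arm $k$, a *record*: a list of numbers computed from her own history, to which she only appends. Under honest play, the records must satisfy two conditions.

- **(S1) Genuine.** On every instance there is an i.i.d. $\mathcal N(\mu(k),1)$ sequence, possibly on an enlarged probability space, of which the final record is an initial segment with probability at least $1-T^{-1+o(1)}$.
- **(S2) Sufficient.** On every regular instance, if $\Delta_i(k)>0$ and $0<a'<a\le1$, then with probability tending to $1$ the record has at least $a'n_i(k)L$ entries after slot $\lceil T^a\rceil$.

It is a *broadcast* protocol if, in addition, all agents have the same records under honest play.

Other messages are unrestricted. By Lemma A.2, every consistent protocol that immediately relays all observations to all agents is a broadcast protocol. This is how `FreeExp` communicates.

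As a fallback we use single-agent `UCB`, started afresh. Its regret is $O(L)$ on every instance [Lattimore and Szepesvári, 2020, Theorem 7.1].

## 3 THE RATIONEXP ALGORITHM

**High-level idea of `RationExp`:** A short first stage estimates the demands. In the second stage, each agent is assigned a quota of pulls and is offered just enough of the others' observations to meet her reported demand. Overstating a demand cannot lower her quota, and understating it cannot increase what she receives. A secret audit makes the returned data unreliable for an agent who forges part of her quota.

**Cost-sharing rule:** For demands $n\in(0,\infty)^M$ with maximum $n_{\max}$, let $\lambda\in(0,n_{\max})$ be the unique solution of $\sum_j(n_j-\lambda)^+=n_{\max}$. Agent $i$'s share is
$$x_i(n)=\frac{4M\,w_i+(5n_i-4n_{\max})^+}{4M+1},\qquad w_i=(n_i-\lambda)^+.\tag{3}$$

**Parameters:** Let
$$\tau=\lceil\sqrt L\rceil,\qquad H=\lceil L^2\rceil,\qquad\varepsilon=L^{-1/16},\qquad q=L^{-3}.$$
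For the finitely many $T$ at which the description below is ill-defined, agents run `UCB`. Missing or malformed reports are read as $0$.

**Quotas and dossiers:** Let $\hat\mu$ be the first-stage estimate and $\tilde\nu_j$ the reported offsets. Let $b_j$ be agent $j$'s best arm under $\hat\mu+\tilde\nu_j$, and let $\hat\Delta_j(k)$ be the corresponding gaps. Put $F=\{b_1,\dots,b_M\}$. For $k\notin F$, set
$$\hat n_j(k)=\frac{2}{(\hat\Delta_j(k)-5\varepsilon)^2},\qquad \hat x_j(k)=x_j(\hat n_1(k),\dots,\hat n_M(k)).$$
Agent $j$'s *quota* on arm $k$ is
$$m_j(k)=\begin{cases}H,&k=b_j,\\0,&k\in F\setminus\{b_j\},\\ \tau+\lceil\hat x_j(k)L\rceil,&k\notin F.\end{cases}$$
Her reports for each positive quota form one of her *own batches*.

The *dossier* of agent $i$ contains the following batches from each agent $j\ne i$:

- all $H$ reports on $b_j$;
- for each $k\notin F$, the first $\tau+\lceil\kappa\,\hat x_j(k)L\rceil$ reports on $k$, where $\kappa=(\hat n_i(k)-\hat x_i(k))/\sum_{j'\neq i}\hat x_{j'}(k)$ and $0/0=0$.

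Lemma C.1 gives $\kappa\in[0,1]$. Hence, for $k\notin F$, the number $G_i(k)$ of dossier entries on arm $k$ satisfies
$$0\le G_i(k)-(\hat n_i(k)-\hat x_i(k))L\le M(\tau+1).\tag{4}$$
A batch on arm $k$ *passes* if its mean is within $2\varepsilon$ of $\hat\mu(k)$.

> **Algorithm 1** `RationExp`
>
> 1. The mediator secretly draws a mode: "audit $i$" with probability $q$ for each $i$, and "no audit" otherwise. The agents report their offsets.
> 2. *Stage 1, slots $t=1,\dots,\tau$.* Agents report every observation. If some arm has fewer than $\sqrt t$ reports, the slot is *forced*, and all agents are told to pull a least-reported arm. Otherwise agent $j$ is told to pull a maximizer of $\hat\mu_t+\tilde\nu_j$, where $\hat\mu_t$ holds the means of the reports before slot $t$.
> 3. Set $\hat\mu=\hat\mu_{\tau+1}$. If $\hat\Delta_j(k)\le14\varepsilon$ for some $j$ and $k\ne b_j$, send STOP to everyone and go to Line 7.
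> 4. *Stage 2, the next $KH$ slots.* Each agent $j$ is told to fill and report her quotas, and to pull $b_j$ in the remaining slots. In mode "audit $i$", the agents other than $i$ are instead told to pull and report every arm $H$ times.
> 5. *Reply without an audit.* Each agent receives GO and her dossier if all her own batches and all her dossier batches pass. Otherwise she receives STOP.
> 6. *Reply in mode "audit $i$".* The other agents receive STOP. If agent $i$'s own batches pass, then with probability $\phi/2$ she receives GO and a simulated dossier. In all other cases she receives STOP.
> 7. *Stage 3.* After GO, agent $j$ pulls $b_j$ until the end. After STOP, she runs `UCB`.

Line 3 ensures that $\hat x_j(k)\le\hat n_j(k)\le L^{1/8}$. So the quotas fit into Stage 2 for large $T$.

**Audit policy:** Let $\tilde\mu$ hold the means of the other agents' Stage 2 reports. In Line 6,
$$\phi=\min\Big\{1,\ \frac1T\exp\Big(\frac12\max_k m_i(k)\big[(|\tilde\mu(k)-\hat\mu(k)|-3\varepsilon)^+\big]^2\Big)\Big\}.\tag{5}$$
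A simulated dossier has the usual batch sizes. Independently for each batch, say on arm $k$, the mediator draws $\theta\sim\mathcal N(\hat\mu(k),1)$ and fills the batch with i.i.d. $\mathcal N(\theta,1)$ numbers.

**Remark 3.1** (`AdviceExp` algorithm). For $p\ge1$, the variant `AdviceExp`$(p)$ differs in three ways.

1. GO is sent without a dossier.
2. The value $\phi$ is raised to $1$ whenever $b_i$ beats every other arm by more than $2\varepsilon$ under $\tilde\mu+\tilde\nu_i$.
3. Rule (3) is replaced by
$$x_i(n)=n_{\max}\,\frac{n_i^p}{\sum_jn_j^p}.\tag{6}$$

## 4 THEORETICAL RESULTS

We state the lower bounds first and the matching guarantees next. Complete proofs are in Appendices A–D. Let $\rho_M=5M/(4M+1)$.

**Theorem 4.1** (Lower bound for broadcast). *No IC broadcast protocol has finite price.*

**Theorem 4.2** (Lower bound for observation sharing). *Every IC observation-sharing protocol has price at least $\rho_M$.*

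**Theorem 4.3** (Upper bound for `RationExp`). *`RationExp` is observation-sharing and IC. On every regular instance,*
$$R_T\le\rho_M\,C^*\log T+o(\log T),$$
*and the expected regret from pulls of free arms is $O(1)$. In particular, $R_T=O(1)$ if every arm is free.*

**Theorem 4.4** (Upper bound for `AdviceExp`). *For every $p\ge1$, `AdviceExp`$(p)$ is IC and has price at most $M^{1/(2p)}$. On every regular instance, its expected regret from pulls of free arms is $O(1)$.*

**Proof sketch and technical challenges.** For the lower bounds, an agent simulates an honest agent with a larger gap. She hides her extra exploration by inventing rewards for her favorite arm. She stays consistent by testing her record at finitely many time scales. This limits how much exploration a protocol can assign to her, so the rest must go to agents who pay more for it.

For the upper bounds, we show that every consistent strategy really makes its share of pulls. Counting the observations an agent receives is not enough, since she could overstate her demand, forge her quota, and keep the larger dossier. The audit closes this loophole. Suppose arm $k$ is in fact her best, but her forged reports say otherwise. Then (5) raises the chance of a misleading reply by the inverse of the probability that honest reports would have been so wrong. Only real pulls can offset that factor.

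**Remark 4.5** (An optimal protocol must waste observations). When all demands equal $n$, rule (3) collects $\rho_Mn$ units although $n$ would suffice. Inequality (8) below shows that every IC observation-sharing protocol of price $\rho_M$ must do the same when all gaps equal $2$. The waste makes it less attractive to pose as one of these agents.

**Remark 4.6** (Role of observation sharing). By (1) and Theorem 4.4, the infimum of the price over all IC protocols is $1$. So the hypothesis of Theorem 4.2 cannot be dropped. The factor $\rho_M$ is the cost of showing agents their evidence: observations meant for a large gap still help an agent with a small gap, whereas advice meant for a large gap need not.

## 5 CONCLUSION

With selfish agents and private preferences, the best attainable multiple of the cooperative lower bound is unbounded under broadcast, exactly $5M/(4M+1)$ under observation sharing, and arbitrarily close to $1$ under advice. Free exploration survives in the last two cases.

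Our guarantees are asymptotic, and we have not optimized the lower-order terms. They do not deter coalitions or deviations that gain $o(\log T)$, such as skipping audit duty. The algorithms need a known horizon and a committed mediator who is told the offsets. We leave open whether the mediator can be removed and whether an IC protocol can have price exactly $1$.

## A CHANGE OF MEASURE

The two lemmas here are versions of the argument of Lai and Robbins [1985]. Throughout the appendices, $T$ is sufficiently large.

**Lemma A.1.** *Let $P$ be the law of a run. Designate some observations, each designation being made before the observation is drawn. Let $Q$ be the law in which the designated observations have their means raised by a constant $D$. If at most $cL+o(L)$ observations are designated on an event $A$, then*
$$P(A)\le T^{cD^2/2+o(1)}Q(A)+o(1).$$

*Proof.* Let $S_s$ be the sum of the first $s$ designated noise terms, extended by independent terms if needed. Under $P$ this is a standard Gaussian random walk. If $N$ observations are designated, then $dQ/dP=\exp(DS_N-ND^2/2)$.

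By Kolmogorov's inequality, $\max_{s\le(c+1)L}|S_s|\le L^{3/4}$ with probability $1-o(1)$. On the intersection of this event with $A$, we have $dQ/dP\ge T^{-cD^2/2-o(1)}$. ∎

**Lemma A.2.** *Consider a consistent protocol, and let $\Delta_i(k)>0$ and $0<a'<a\le1$. With probability tending to $1$, the agents together pull arm $k$ at least $a'n_i(k)L$ times in the first $\lceil T^a\rceil$ slots.*

*Proof.* Choose $D>\Delta_i(k)$ with $a'n_i(k)D^2/2<a$, and designate all observations of $k$ in these slots. Let $A$ be the event that there are fewer than $a'n_i(k)L$ of them.

Under $Q$, these slots are distributed as on an instance where $k$ is agent $i$'s unique optimal arm. There, $A$ costs her $\Omega(T^a)$. Consistency gives $Q(A)\le T^{-a+o(1)}$, and Lemma A.1 gives $P(A)\to0$. ∎

## B PROOFS OF THE LOWER BOUNDS

For $d\in(0,\infty)^M$, let $I(d)$ be the instance with $\mu=0$ and $\nu_j=(d_j,0,\dots,0)$. It is regular, agent $j$ has gap $d_j$ on arms $2,\dots,K$, and $C^*=2(K-1)/\min_jd_j$.

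Let $y_j(d)$ be agent $j$'s expected number of pulls of arms $2,\dots,K$ under honest play, divided by $(K-1)L$. For a consistent protocol of finite price $\rho$, Definition 2.1 and Lemma A.2 give
$$\sum_jd_jy_j(d)\le\frac{2\rho}{\min_jd_j}+o(1),\qquad\sum_jy_j(d)\ge\frac{2}{\min_jd_j^2}-o(1).\tag{7}$$

**Lemma B.1** (Mimicry). *Consider an IC observation-sharing protocol of finite price. Fix $d$, an agent $i$, and $h\in(0,2]$. Suppose that on $I(d)$ her records for arms $k\ge2$ satisfy (S2) with $h$ in place of $n_i(k)$. Let $d'$ be $d$ with $d_i$ replaced by $1$. Then*
$$y_i(d')\le y_i(d)+2-h+o(1).$$

*Proof.* Fix an integer $r\ge2$. Set $s_0=\lceil(2-h+4/r)L\rceil$ and $t_l=\lceil T^{l/r}\rceil$. We construct a deviation for agent $i$ when the offsets are those of $I(d')$.

*The strategy.* She runs a copy of the strategy prescribed for offsets $(d_i,0,\dots,0)$ and lets it handle all messages. When the copy pulls an arm $k\ge2$, she pulls it and passes on the reward. When the copy pulls arm 1, she gives it an invented $\mathcal N(d_i,1)$ reward, and the slot is *spare*.

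She uses the first spare slots to take $H$ secret observations of arm 1 and $s_0$ of each other arm. In later spare slots she pulls arm 1. She switches permanently to `UCB` at the first of the following alarms.

1. The copy has pulled arms other than 1 more than $H$ times.
2. The $H$ secret observations of arm 1 have mean outside $[-\varepsilon,\varepsilon]$.
3. One of the tests $l=0,\dots,r-1$ fails.

Test $0$ takes place when secret sampling ends, and test $l\ge1$ takes place after slot $t_l$. For each $k\ge2$, test $l$ pools the $s_0$ secret observations with the first $\lceil(l-1)^+hL/r\rceil$ entries of the copy's record. It fails if a record is too short or a pooled mean exceeds $\varepsilon$.

Within $O(L^2)$ slots, either an alarm rings or secret sampling ends. Since $h\le2$, each pool in test $l$ has size at least
$$\Big(2-h+\frac4r+\frac{(l-1)^+h}{r}\Big)L\ge\frac{2(l+1)}{r}L.$$

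Whenever $\mu(1)=0$, the invented rewards have the correct law. Until the first alarm, the copy, the mediator and the other agents can then be coupled with an honest run having means $\mu$ and the offsets of $I(d)$. The secret observations are independent of that run.

*Consistency.* The regret after an alarm is $O(L)$. For the regret before it, there are three cases.

- If $\mu(1)\ne0$, an alarm rings within $O(L^2)$ slots except with probability $e^{-\Omega(L^2)}$.
- If $\mu(1)=0$ and arm 1 is optimal for her, she pulls other arms only $O(L^2)$ times before an alarm.
- Otherwise $\mu(1)=0$ and $\mu(k)>1$ for some $k\ge2$, so that $\mu(k)-\varepsilon>1$.

In the third case, (S1) and the Gaussian tail bound show that she reaches and passes test $l$ with probability at most $T^{-(l+1)/r}+T^{-1+o(1)}$. The expected number of slots before an alarm is therefore at most
$$O(L^2)+\sum_{l=0}^{r-1}t_{l+1}\big(T^{-(l+1)/r}+T^{-1+o(1)}\big)=T^{o(1)}.$$
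So the strategy is consistent.

*Regret at $\mu=0$.* Alarm 1 has probability $O(1/L)$ by (7) and Markov's inequality. Alarm 2 has probability $o(1)$ because $H\varepsilon^2\to\infty$. Alarm 3 has probability $o(1)$ by the hypothesis on the records, (S1), and $s_0\varepsilon^2\to\infty$.

Her gaps equal $1$, so her regret is at most
$$(K-1)\big(y_i(d)L+s_0\big)+o(L).$$
Her honest regret is $(K-1)y_i(d')L$. Incentive compatibility gives $y_i(d')\le y_i(d)+2-h+4/r+o(1)$. Since $r$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 4.1.** Suppose the price $\rho$ is finite. Fix $B>1$ and an agent $i$. Let $d_i=B$ and $d_j=1$ for $j\neq i$. By (7), $y_i(d)\le2\rho/B+o(1)$.

Agent $i$ has the same records as an agent whose demand is $2$. So Lemma B.1 applies with $h=2$ and gives
$$y_i(1,\dots,1)\le2\rho/B+o(1).$$
Summing over $i$ and using the second inequality in (7), we obtain $2\le2\rho M/B$. This fails for $B>\rho M$. ∎

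**Proof of Theorem 4.2.** We may assume that the price $\rho$ is finite. Let $d=(2,\dots,2)$, fix $i$, and let $d'$ be $d$ with $d_i$ replaced by $1$. Write $Y=\sum_{j\ne i}y_j(d')$. By (7),
$$y_i(d')+2Y\le2\rho+o(1),\qquad y_i(d')+Y\ge2-o(1).$$
Hence $y_i(d')\ge4-2\rho-o(1)$.

On $I(d)$ every demand is $1/2$. Lemma B.1 with $h=1/2$ therefore yields
$$y_i(d)\ge\tfrac52-2\rho-o(1)\qquad\text{for every }i.\tag{8}$$
By (7), $\sum_iy_i(d)\le\rho/2+o(1)$. Thus $M(5/2-2\rho)\le\rho/2$, which is $\rho\ge5M/(4M+1)$. ∎

## C REGRET UNDER HONEST PLAY

**Lemma C.1** (Cost sharing). *Rules (3) and (6) are continuous and satisfy:*

- **(R1)** $0\le x_i(n)\le n_i$ *and* $\sum_jx_j(n)\ge n_{\max}$.
- **(R2)** $x_i(n)$ *is nondecreasing in* $n_i$.
- **(R3)** $\sum_jx_j(n)/\sqrt{n_j}\le\rho\sqrt{n_{\max}}$, *with $\rho=\rho_M$ for (3) and $\rho=M^{1/(2p)}$ for (6).*

*Rule (3) also satisfies:*

- **(R4)** $n_i-x_i(n)$ *is nondecreasing in* $n_i$.

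*Proof. Rule (3).* Both $w_i$ and $(5n_i-4n_{\max})^+$ lie in $[0,n_i]$. Each of them sums over $i$ to at least $n_{\max}$. This gives (R1).

The level $\lambda$, and hence $x$, is continuous and piecewise linear. We bound the slope of $x_i$ in $n_i$.

If $n_i$ is the strict maximum, then $\lambda=\sum_{j\ne i}(n_j-\lambda)^+$ does not depend on $n_i$. The slope is then $1$.

If $n_i$ is below the maximum, then $w_i$ has slope $0$ or $1-1/m$, where $m\le M$ is the number of demands above $\lambda$. The slope of $x_i$ is then between $0$ and
$$\frac{4M(1-1/M)+5}{4M+1}=1.$$
This proves (R2) and (R4).

For (R3), rescale and relabel so that $n_1=n_{\max}=1$. For $j\ge2$, let $u_j=\max\{n_j,\lambda\}=\lambda+w_j\in(0,1]$. Then $\sum_{j\ge2}w_j=\lambda$ and $\sum_{j\ge2}u_j=M\lambda$. With $f(u)=u^{-1/2}-1$, we have
$$\sum_j\frac{w_j}{\sqrt{n_j}}=1+\sum_{j\ge2}w_jf(u_j).$$

For $j\ge2$, the numbers $Mw_j-u_j=(M-1)u_j-M\lambda$ sum to zero and increase with $u_j$. Since $f$ decreases, Chebyshev's sum inequality gives
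$$\sum_{j\ge2}Mw_jf(u_j)\le\sum_{j\ge2}u_jf(u_j).$$
The function $(5u-4)^+/\sqrt u$ is nondecreasing, and $n_j\le u_j$. Therefore
$$(4M+1)\sum_j\frac{x_j}{\sqrt{n_j}}\le4M+1+\sum_{j\ge2}\psi(\sqrt{u_j}),\qquad\psi(v)=4v(1-v)+\Big(5v-\frac4v\Big)^+.$$

The function $\psi$ is the maximum of $4v(1-v)$ and $9v-4v^2-4/v$. The first is at most $1$. The second increases on $(0,1]$ and equals $1$ at $v=1$. So the right-hand side is at most $4M+1+(M-1)=5M$.

*Rule (6).* Continuity and (R2) are immediate. The shares sum to $n_{\max}$, and $x_i\le n_i^p/n_{\max}^{p-1}\le n_i$. For (R3), take $n_{\max}=1$ and let $S=\sum_jn_j^p\ge1$. Hölder's inequality gives
$$\sum_jn_j^{p-1/2}\le M^{1/(2p)}S^{1-1/(2p)}\le M^{1/(2p)}S.\qquad∎$$

**Lemma C.2** (Safety). *Consider honest play of either algorithm on any instance. With probability at least $1-2/T$, agent $i$ receives neither a simulated dossier nor a GO for a suboptimal arm $b_i$. Hence both algorithms are consistent.*

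*Proof.* Condition on Stage 1 and the mode, and assume that Stage 2 is reached. Only two modes can give her GO.

*No audit.* Suppose some arm $a$ is better for her than $b_i$. Then
$$(\mu(a)-\hat\mu(a))+(\hat\mu(b_i)-\mu(b_i))>\hat\Delta_i(a)>14\varepsilon.$$

If $|\hat\mu(k)-\mu(k)|>3\varepsilon$ for some $k\in F$, then a batch of size $H$ on that arm is checked for her. It passes with probability at most $e^{-H\varepsilon^2/2}\le1/T$.

Otherwise $\mu(a)-\hat\mu(a)>\hat\Delta_i(a)-3\varepsilon$, so $a\notin F$. By (4), the batches on $a$ checked for her contain at least $\hat n_i(a)L$ observations. If they all pass, their overall mean is below $\mu(a)-(\hat\Delta_i(a)-5\varepsilon)$. By the definition of $\hat n_i(a)$, this has probability at most $1/T$.

*Audit $i$.* Except with probability at most $2Ke^{-H\varepsilon^2/2}\le1/T$, we have $\|\tilde\mu-\mu\|_\infty\le\varepsilon$. Her own batches are independent of $\tilde\mu$. Given such a $\tilde\mu$, they all pass with probability at most
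$$\min_k\exp\Big(-\tfrac12m_i(k)\big[(|\tilde\mu(k)-\hat\mu(k)|-3\varepsilon)^+\big]^2\Big).$$
The product of this bound and (5) is at most $1/T$. For such a $\tilde\mu$, `AdviceExp` raises $\phi$ only when $b_i$ is optimal.

Stages 1 and 2 last $O(L^2)$ slots, so every agent's regret is $O(L^2)$. ∎

**Lemma C.3** (Honest regret). *On a regular instance, write $n(k)=(n_1(k),\dots,n_M(k))$ for $k\notin\mathcal K^{\rm fr}$. For either algorithm,*
$$R_T^{(i)}=L\sum_{k\notin\mathcal K^{\rm fr}}\Delta_i(k)\,x_i(n(k))+o(L),\tag{9}$$
*and free arms contribute $O(1)$. Moreover, `RationExp` is observation-sharing.*

*Proof. Stage 1.* Its rule does not depend on $T$, so imagine that it runs forever. At most $K(\sqrt t+1)$ of the first $t$ slots are forced. Hence, for $t$ above a constant $t_0$, some slot in $[t/2,t]$ is unforced, and every arm has at least $\sqrt{t/2}$ reports before slot $t$. A union bound over arms and report counts gives
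$$P(\|\hat\mu_t-\mu\|_\infty\ge u)\le2KMt\,e^{-u^2\sqrt{t/8}}.\tag{10}$$

Let $\gamma$ be the smallest positive gap. Let $S$ be the last $t>t_0$ with $\|\hat\mu_t-\mu\|_\infty\ge\gamma/2$, or $t_0$ if there is none. By (10), $\mathbb E S<\infty$.

After slot $S$, every unforced slot has zero regret and samples every free arm. So a free arm has at least $t-1-S-K(\sqrt t+1)$ reports before slot $t$. This exceeds $\sqrt t$ once $t\ge2S+O(1)$, after which free arms are never forced. Thus Stage 1 costs $O(1)$ on free arms, and $O(\tau)=o(L)$ in total.

*Stages 2 and 3.* Let $\mathcal G$ be the event that $\|\hat\mu-\mu\|_\infty\le\varepsilon$, there is no audit, and every own batch and dossier batch has mean within $\varepsilon$ of its expectation. Every batch has at least $\tau$ entries, and $\tau\varepsilon^2\ge L^{3/8}$. Together with (10), this gives $P(\mathcal G^c)=O(L^{-3})$. By Lemma C.2, the regret of these stages on $\mathcal G^c$ is
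$$O(L^{-3})\cdot O(L^2)+O(1/T)\cdot O(T)=O(1).$$

On $\mathcal G$, Line 3 does not stop the protocol, every $b_j$ is optimal, and $F=\mathcal K^{\rm fr}$. Everyone receives GO, and $\hat n_j(k)=n_j(k)+o(1)$ uniformly. The only regret comes from quotas on arms outside $\mathcal K^{\rm fr}$. Continuity of $x$ gives (9).

*Records.* On GO, let an agent's record for an arm be her own batch followed by her dossier batches. Otherwise let it be empty. Given Stage 1 and no audit, these batches have fixed sizes and consist of i.i.d. observations, which we extend to an infinite i.i.d. sequence. In all other cases we use a fresh i.i.d. sequence. Condition (S1) can then fail only through a simulated dossier, so it follows from Lemma C.2.

On $\mathcal G$, by slot $O(L^2)$, her record has at least $H$ entries for each free arm and at least $\hat n_i(k)L$ for each other arm. This gives (S2). ∎

## D INCENTIVE COMPATIBILITY

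**Lemma D.1.** *Consider either algorithm on a regular instance. Let agent $i$ use any consistent strategy while the others are honest. Fix $k\notin\mathcal K^{\rm fr}$, and let $N$ be the number of times she actually pulls $k$. If $0\le c<x_i(n(k))$, then $P_\mu(N\le cL)\to0$.*

*Proof.* Write $\Delta=\Delta_i(k)$, and let $n_{-i}$ be the other agents' true demands for $k$. For $\delta>0$, put
$$D=\Delta+\delta,\qquad n'=\frac2{D^2},\qquad n''=\frac{2}{(D+\delta)^2},\qquad x''=x_i(n'',n_{-i}).$$
By continuity, we can fix $\delta$ so that $x''>c$. By (R1), $c<x''\le n''<n'$. Define the positive constants
$$\zeta=\frac{x''-c}2,\qquad g=n''-x''+\zeta,\qquad\beta=1-\frac{x''-\zeta}{n'}.$$
They satisfy
$$(c+g)/n'<1,\qquad \beta+c/n'<1.\tag{11}$$

Let $\mu'$ be $\mu$ with coordinate $k$ raised by $D$. Under $\mu'$, arm $k$ is her unique optimal arm. Consistency therefore gives
$$P_{\mu'}(N\le cL)\le T^{-1+o(1)}.\tag{12}$$

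Let $B$ be the event that $N\le cL$ and there is no audit. Audits have probability $o(1)$, so it suffices to show that $P_\mu(B)\to0$.

**Step 1: small dossiers.** Let $G$ be the number of entries on arm $k$ in her dossier, with $G=0$ if Line 3 stops the protocol. It is determined by Stage 1.

Designate the observations of $k$ that are drawn in Stage 1, or by agent $i$, or for her dossier. Let $Q$ raise their means by $D$. Without an audit, her history depends on no other observation of $k$. Hence $Q(B)\le P_{\mu'}(N\le cL)$.

On $B\cap\{G\le gL\}$, at most $(c+g)L+M\tau$ observations are designated. Since $D^2/2=1/n'$, Lemma A.1 with (11) and (12) gives
$$P_\mu(B,\ G\le gL)\to0.\tag{13}$$

**Step 2: replies that an audit can imitate.** On runs that reach Stage 2, let $\phi_*$ be the infimum of $\phi$ over all $\tilde\mu$ with $\|\tilde\mu-\mu'\|_\infty\le\varepsilon$. It is determined by Stage 1. Let $A$ be the event that Stage 2 is reached and that either her reply is STOP or $\phi_*\ge T^{-\beta}$. We show that
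$$P_\mu(B\cap A)\to0.\tag{14}$$

Let $\mathcal F$ consist of all of Stage 1 and her history up to the reply. Let $Z$ be the reply, including any dossier sent. We compare two conditional laws of $Z$ given $\mathcal F$:

- $\pi_0$, under means $\mu$ with no audit;
- $\pi_1$, under means $\mu'$ in mode "audit $i$".

Under $\pi_1$, STOP has probability at least $1/2$. The auditors are honest, so $\|\tilde\mu-\mu'\|_\infty\le\varepsilon$ with probability at least $1/2$. Hence, if her own batches pass, GO has probability at least $\phi_*/4$ under $\pi_1$. Under $\pi_0$, GO occurs only if her own batches and all her dossier batches pass.

For `RationExp` we must also compare the dossiers. Let $\varphi$ be the standard normal density. A simulated batch $z_1,\dots,z_s$ on arm $a$, with mean $\bar z$, has density
$$\frac1{\sqrt{1+s}}\exp\Big(-\frac{s(\bar z-\hat\mu(a))^2}{2(1+s)}\Big)\prod_{l=1}^s\varphi(z_l-\bar z).$$
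The sample mean maximizes the Gaussian likelihood, and $s\le H$. So for a passing batch this density is at least
$$(e(1+H))^{-1/2}\prod_{l=1}^s\varphi(z_l-\mu(a)).$$
There are at most $MK$ batches, so the total loss is a fixed power of $L$. For both algorithms we conclude that
$$\pi_1\ge T^{-\beta-o(1)}\pi_0\quad\text{as measures on }A,\text{ uniformly in }\mathcal F.\tag{15}$$

Now designate only the observations of $k$ drawn in Stage 1 or by agent $i$, and let $Q'$ raise their means by $D$. Compare $Q'$ given no audit with $P_{\mu'}$ given "audit $i$".

- She receives the same instructions in both modes, so $\mathcal F$ has the same law in both.
- Given $\mathcal F$, the reply has law $\pi_0$ in the first and $\pi_1$ in the second.
- Given $(\mathcal F,Z)$, her later play has the same law in both.

By (15),
$$P_{\mu'}(N\le cL)\ge q\,T^{-\beta-o(1)}\,Q'(B\cap A).$$
On $B$, at most $cL+M\tau$ observations are designated. Lemma A.1, (12) and $q=T^{-o(1)}$ give
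$$P_\mu(B\cap A)\le T^{c/n'+\beta-1+o(1)}+o(1).$$
By (11), this proves (14).

**Step 3: the two steps cover almost all runs.** Consider runs that reach Stage 2 without an audit. Her dossier batches are fresh honest observations, with sizes fixed by Stage 1 and at least $\tau$. Outside an event of $P_\mu$-probability $o(1)$, each has mean within $\varepsilon$ of its expectation.

Take such a run in which she receives GO. By (13) and (14), it remains to show that $G\le gL$ or $\phi_*\ge T^{-\beta}$.

All her dossier batches pass, so
$$|\hat\mu(a)-\mu(a)|\le3\varepsilon\quad\text{for every arm $a$ in her dossier.}\tag{16}$$
Every arm other than $b_i$ appears in her dossier.

*Case 1: $|\hat\mu(b_i)-\mu'(b_i)|>5\varepsilon$.* We have $m_i(b_i)=H$ and $H\varepsilon^2/2\ge L$. So (5) gives $\phi_*=1$.

*Case 2: Case 1 fails and $b_i=k$.* Then $|\hat\mu(k)-\mu(k)|\ge D-5\varepsilon>3\varepsilon$. By (16), $G=0$.

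Outside these two cases, $b_i\ne k$ and $\|\hat\mu-\mu\|_\infty\le5\varepsilon$. The others reported their true offsets, so each $b_j$ with $j\ne i$ is agent $j$'s true optimal arm. Since $k$ is not free, $k\notin F$. Also $\hat n_{-i}(k)=n_{-i}+o(1)$ uniformly, and so
$$x_i(n'',\hat n_{-i}(k))=x''+o(1).$$
Two cases remain.

*Case 3: $\hat n_i(k)\ge n''$.* By (R2), $m_i(k)\ge(x''-o(1))L$. Every $\tilde\mu$ within $\varepsilon$ of $\mu'$ satisfies $|\tilde\mu(k)-\hat\mu(k)|-3\varepsilon\ge D-9\varepsilon$. Hence
$$\phi_*\ge T^{-1+x''/n'-o(1)}\ge T^{-\beta}.$$

*Case 4: $\hat n_i(k)<n''$.* For `RationExp`, (R4) and (4) give
$$G\le(n''-x''+o(1))L\le gL.$$

For `AdviceExp`, the case condition implies $\hat\Delta_i(k)>D+\delta$. Let $\|\tilde\mu-\mu'\|_\infty\le\varepsilon$, and evaluate the arms under $\tilde\mu+\tilde\nu_i$. Arm $b_i$ beats $k$ by at least $\hat\Delta_i(k)-D-12\varepsilon>2\varepsilon$. It beats every other arm $a$ by at least $\hat\Delta_i(a)-12\varepsilon$, which exceeds $2\varepsilon$ by Line 3. So $\phi_*=1$ by Remark 3.1. ∎

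**Proof of Theorems 4.3 and 4.4.** Both algorithms are consistent by Lemma C.2. By Lemma D.1, every consistent strategy of agent $i$ has regret at least
$$L\sum_{k\notin\mathcal K^{\rm fr}}\Delta_i(k)\,x_i(n(k))-o(L).$$
This matches her honest regret (9), so both algorithms are IC.

For $k\notin\mathcal K^{\rm fr}$, we have $\Delta_i(k)=\sqrt{2/n_i(k)}$. By (R3),
$$\sum_i\Delta_i(k)\,x_i(n(k))\le\rho\sqrt{2\max_in_i(k)}=\rho\cdot\frac2{\bar\Delta(k)}.$$
Summing (9) over the agents gives $R_T\le\rho\,C^*L+o(L)$, with $\rho=\rho_M$ for `RationExp` and $\rho=M^{1/(2p)}$ for `AdviceExp`$(p)$. The claims on free arms and observation sharing are in Lemma C.3. ∎
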